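# A Short Proof of Correctness for Separable Variable Elimination in Credal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Rocha and Cozman on inference in *credal networks*: a separately specified message can be reduced to its vertices, for one value of the conditioning variables at a time, without changing any posterior bound. The original argument rebuilds each discarded message as a mixture of others. We instead compare the posterior with a fixed threshold. The comparison is linear in the message, so it splits into independent minimizations, each solved by a vertex. The proof is self-contained, and it does not require the evidence to have positive lower probability.

## 1 INTRODUCTION

A credal network attaches sets of conditional distributions to the nodes of a directed acyclic graph (see [8] for a survey). An *inference* in such a network asks for the exact range of a posterior probability. Variable elimination can compute this range, but its messages are sets of functions, and these sets grow quickly.

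The *separable variable elimination* algorithm of Rocha and Cozman [10] stores a message as a collection of small sets, one for each value of the conditioning variables, and discards the non-vertices of each set. Their main result [10, Theorem 3] says that this pruning is harmless. Our aim is to prove that theorem as directly as possible. The idea is that the statement "the posterior is below $\lambda$" can be written as

$$\sum_{\mathbf z} c_{\mathbf z}\cdot g_{\mathbf z}<0,$$

where $g_{\mathbf z}$ is the part of the message indexed by $\mathbf z$. The inequality remains true when each $g_{\mathbf z}$ is replaced by a vertex that minimizes its own term.

Section 2 fixes definitions, and Section 3 reviews earlier arguments and the origin of our tools. Section 4 proves the one fact about vertices that we use. Section 5 states the theorem, derives the correctness of the whole algorithm, and discusses the separability hypothesis. The theorem is proved in Appendix A.

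## 2 CREDAL NETWORKS AND INFERENCE

All variables take finitely many values. For a function $g(\mathbf V,\mathbf Z)$, the *slice* $g_{\mathbf z}=g(\cdot,\mathbf z)$ is a vector indexed by the values of $\mathbf V$. If $\mathbf Z$ is empty, there is a single slice.

**Definition 1** *Given a set $S_{\mathbf z}$ for each value of $\mathbf Z$, their concatenation is*

$$\mathsf{CONCAT}_{\mathbf Z}(S_{\mathbf z})=\{g: g_{\mathbf z}\in S_{\mathbf z}\text{ for all }\mathbf z\}.$$

*A set of this form is separately specified with respect to $\mathbf Z$.*

A separately specified credal network provides a polytope $K(X_i|\pi_i)$ of distributions for each variable $X_i$ and each value $\pi_i$ of its parents $\Pi_i$. Its *strong extension* is the convex hull of all products $\prod_i p_i$ with $p_i\in\mathsf{CONCAT}_{\Pi_i}(K(X_i|\pi_i))$. We enter evidence by multiplying the table $p_i$ of each observed variable by the indicator of the observed value.

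For a non-negative function $r$ and a real function $\phi$, put

$$E_r[\phi]=\frac{\sum \phi\, r}{\sum r},$$

where the sums run over all variables present, and put $E_r[\phi]=+\infty$ if $r=0$. Clearing the denominator gives, for every real $\lambda$,

$$E_r[\phi]<\lambda\quad\Longleftrightarrow\quad\sum(\phi-\lambda)\,r<0. \tag{1}$$

When $r=0$, both sides are false.

Let $\phi$ be a function of a query variable $X_q$. Its *lower posterior expectation* is the infimum of $E_r[\phi]$ as $r$ ranges over the strong extension with the evidence entered. Indicators give lower probabilities, and upper bounds come from $-\phi$. Distributions that make the evidence impossible are ignored, as in Walley's regular extension [12]; in [10] they are excluded by assumption. If a mixture satisfies the right side of (1), then so does one of its components. The infimum may therefore be taken over the products $\prod_i p_i$ alone.

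Variable elimination maintains a list of sets of non-negative functions, starting with the sets of local tables. The *value* of the list is the infimum of $E_r[\phi]$ over all products $r$ of one function from each set. The *bucket* of a variable $X\ne X_q$ takes the sets that involve $X$. It replaces them by the set of all functions $\sum_X\prod_j f_j$, with one $f_j$ from each. By distributivity, the value does not change.

At any stage, let $M$ be one set in the list, and let $H$ contain the products formed from the other sets. The value is then

$$\inf_{h\in H}\ \inf_{g\in M}E_{gh}[\phi]. \tag{2}$$

This lets us give a precise meaning to a phrase used informally in [10].

**Definition 2** *Two sets $M$ and $M'$ of non-negative functions of the same variables are equivalent for inference if*

$$\inf_{g\in M}E_{gh}[\phi]=\inf_{g\in M'}E_{gh}[\phi]$$

*for every non-negative $h$ and every real $\phi$. Both $h$ and $\phi$ may involve additional variables.*

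By (2), replacing a set by an equivalent one preserves all lower and upper posterior probabilities, whatever the rest of the network may be.

## 3 EXISTING ARGUMENTS

It is well known that posterior bounds are attained at vertices of the strong extension [5], and that local credal sets can be replaced by their vertices [1]. Pruning of intermediate sets is also standard in credal variable elimination [2]. Cano and Moral [3] used related simplifications for separately specified sets before [10].

Rocha and Cozman sketch a proof of their theorem in [10, Appendix A]. A discarded message is written as $\alpha(\mathbf Z)g_1+(1-\alpha(\mathbf Z))g_2$. Because the weight varies with $\mathbf Z$, this is not yet a convex combination. They turn it into one by mixing a family of hybrid messages, one value of $\mathbf Z$ after another.

We know of no published complete proof. The shortest way we know to complete the sketch is the following standard argument, applied after the outgoing set has been identified as a concatenation.

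1. Expand each slice as a mixture of vertices, $g_{\mathbf z}=\sum_s\alpha_{\mathbf z}(s)\,s$, by Minkowski's theorem.
2. Give each concatenation $v$ of vertices the weight $\prod_{\mathbf z}\alpha_{\mathbf z}(v_{\mathbf z})$, and check that these weights sum to one and reproduce $g$. This shows that convex hulls commute with Cartesian products. An induction over slices can be used instead.
3. Multiply by the remaining factors and reweight each component by its probability of evidence. This expresses the posterior under $g$ as an average of posteriors under the retained messages.

Our proof needs no representation of $g$. In place of Step 1 it uses only that a linear function has a minimizing vertex. In place of Step 3 it uses (1). Step 2, which occupies most of the original sketch, disappears.

The tools themselves are old. Equivalence (1) is a form of Walley's generalized Bayes rule [12], and it is the basis of Dinkelbach's method in fractional programming [4]. The closest precedents combine it with a separate minimization for each parent configuration of a local table. Rocha and Cozman do this for observed leaves [10, Theorem 2], and Mauá, de Campos, Benavoli and Antonucci do it for hidden Markov models [7, Example 3 and Theorem 1]. The same splitting underlies robust dynamic programming with rectangular uncertainty sets [6, 9]. Our contribution is the observation that this device proves the general pruning theorem directly.

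## 4 REDUNDANCY ELIMINATION

For $S\subseteq\mathbb R^d$, let $\mathsf{RE}\,S$ consist of the points of $S$ that are not convex combinations of other points of $S$. These are the vertices of the convex hull of $S$, and they are what redundancy elimination retains. We include the usual proof of the following classical fact.

**Proposition 1** *On a nonempty compact set $S$, every linear function $s\mapsto c\cdot s$ has a minimizer in $\mathsf{RE}\,S$.*

*Proof.* Order $\mathbb R^d$ lexicographically by $(c\cdot s,s_1,\dots,s_d)$. Minimizing these entries in turn over $S$ gives a first point $v$ of $S$. The points strictly after $v$ form a convex set that contains $S\setminus\{v\}$ but not $v$. Hence $v\in\mathsf{RE}\,S$. QED

## 5 SEPARABLE VARIABLE ELIMINATION

### 5.1 CORRECTNESS

Consider the bucket of a variable $X$. As in [10], each incoming function has variables to the left of a conditioning bar and variables to its right. Let $\mathbf Z$ consist of the variables that are to the right in *every* incoming function; this group is written $\mathbf Z_j$ in [10]. The $j$th function then has the form $f_j(\mathbf X_j|\mathbf Y_j,\mathbf Z)$.

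The outgoing function $\sum_X\prod_j f_j$ has $\mathbf Z$ on the right and all its other variables on the left. Note that $X\notin\mathbf Z$, because $X$ starts on the left of its own table and stays on the left until it is eliminated.

Suppose that the $j$th incoming message is separately specified by sets $B_j(\mathbf X_j|\mathbf y_j,\mathbf z)$ of non-negative functions. We take these sets to be nonempty and compact, which covers both polytopes and finite lists. Define

$$L'_j=\mathsf{CONCAT}_{\mathbf Y_j,\mathbf Z}\big(B_j(\mathbf X_j|\mathbf y_j,\mathbf z)\big),\qquad 
L''_{j,\mathbf z}=\mathsf{CONCAT}_{\mathbf Y_j}\big(B_j(\mathbf X_j|\mathbf y_j,\mathbf z)\big).$$

Processing the bucket for a single value $\mathbf z$ produces

$$S_{\mathbf z}=\Big\{\sum_X\prod_j f_{j,\mathbf z}: f_{j,\mathbf z}\in L''_{j,\mathbf z}\Big\}.$$

This set is nonempty and compact, being a continuous image of a nonempty compact set. There are three candidates for the outgoing message:

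$$M_1=\Big\{\sum_X\prod_j f_j: f_j\in L'_j\Big\},\qquad
M_2=\mathsf{CONCAT}_{\mathbf Z}(S_{\mathbf z}),\qquad
M_3=\mathsf{CONCAT}_{\mathbf Z}(\mathsf{RE}\,S_{\mathbf z}).$$

Plain variable elimination sends $M_1$, and separable variable elimination sends $M_3$. The next statement contains both Proposition 1 and Theorem 3 of [10].

**Theorem 1** *If every incoming message is separately specified, then $M_1=M_2$, and $M_3$ is equivalent for inference to both.*

Appendix A gives the proof. The passage from $M_2$ to $M_3$ uses only that the $S_{\mathbf z}$ are nonempty compact sets of non-negative vectors, so it applies to local tables as well. Correctness of the whole algorithm follows.

**Proposition 2** *For every separately specified credal network and every elimination order, separable variable elimination returns the exact lower and upper posterior expectations.*

*Proof.* Enter the evidence and replace each local polytope by its vertices. By (2) and the preceding remark, this preserves the value of the list. Every set in the list is now finite and separately specified with respect to its conditioning variables. At each bucket, sending $M_1$ preserves the value, so sending $M_3$ does too, by Theorem 1. The set $M_3$ is again finite and separately specified with respect to its conditioning variables $\mathbf Z$. The argument therefore continues through all buckets. QED

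For an observed variable, each local polytope becomes a segment once the evidence is entered. Its endpoints correspond to the lower and upper probabilities of the observed value. The first step of this proof thus also gives the theorem on terminal evidence [10, Theorem 2].

### 5.2 THE SEPARABILITY HYPOTHESIS

Following the wording of [10], we required the variables in $\mathbf Z$ to be conditioning variables of all incoming functions. One might read the requirement more loosely, and admit any variable that is a conditioning variable wherever it occurs. Under that reading the theorem is false.

**Example 1** Take binary variables $X\rightarrow Y\leftarrow Z$. Let $Z$ be uniform, let $t=P(X=1)$ range over $[1/4,3/4]$, and let $Y=X+Z \bmod 2$. The bucket of $X$ receives $p(X)$ and $p(Y|X,Z)$, and produces

$$g(Y=1|Z=0)=t,\qquad g(Y=1|Z=1)=1-t.$$

Hence $P(Y=1)=1/2$ for every $t$. If the two slices are chosen separately, both entries can equal $1/4$, and the lower probability drops to $1/4$.

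The error comes from choosing $p(X)$ twice, and it occurs before any pruning. Under the looser reading we still have $M_1\subseteq M_2$, and our proof that $M_2$ and $M_3$ are equivalent is unchanged. The computed interval then encloses the exact one. This suffices for outer approximations such as the A/R+ algorithm [11], which splits messages in this way.

## 6 CONCLUSION

We have

- proved the main theorem of [10] by one linear minimization per slice, without constructing mixtures of messages;
- obtained exactness of the full algorithm for all posterior expectations, without assuming that the evidence has positive lower probability;
- shown that the theorem fails if messages are split along a variable that is missing from an incoming function.

The argument also shows that the two techniques of [10], terminal evidence and separable pruning, are instances of the same fact.

## A PROOF OF THE THEOREM

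**Theorem 1** To choose $f_j\in L'_j$ is to choose a slice $f_{j,\mathbf z}\in L''_{j,\mathbf z}$ freely for each $\mathbf z$. The outgoing slice $\sum_X\prod_j f_{j,\mathbf z}$ involves only the choices made for $\mathbf z$. Hence $M_1=M_2$.

Fix $h\geq0$, $\phi$ and a real $\lambda$. Let $c$ be $(\phi-\lambda)h$ summed over the variables that do not occur in the outgoing message. By (1), every $g\in M_2$ satisfies

$$E_{gh}[\phi]<\lambda\quad\Longleftrightarrow\quad\sum_{\mathbf z}c_{\mathbf z}\cdot g_{\mathbf z}<0 .$$

By Proposition 1, each term of the sum is minimized over $S_{\mathbf z}$ by some $v_{\mathbf z}\in\mathsf{RE}\,S_{\mathbf z}$. These slices form a function $v\in M_3\subseteq M_2$ that minimizes the whole sum over $M_2$. So some member of $M_2$ gives a posterior below $\lambda$ exactly when some member of $M_3$ does. Since $\lambda$ is arbitrary, the two infima in Definition 2 are equal. QED
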